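# Observability for Collective Inference: Two Agents Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective filters estimate the empirical distribution of $M$ identical, non-interacting hidden Markov agents from anonymous data. This paper asks when the law of the data determines the law of the initial empirical distribution. Two finite state-space models are treated. One is an irreducible chain in continuous time, seen through the mean of the agents' scalar outputs. The other is an irreducible aperiodic chain in discrete time, with invertible transition matrix, seen through the histogram of the outputs. In both, a population of any size $M\ge2$ is observable if and only if a population of two is, and this is equivalent to a Lie algebra rank condition. Testing one agent is not enough, and with transient states no fixed population size is. For continuous-time models that are minimal for one agent, all unobservable directions are described by a highest weight. Birth–death chains with strictly increasing output are classified. For example, two or more simple random walkers on a path with $d$ vertices are observable from their center of mass if and only if $d$ is even.

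## 1. Introduction

Many populations can be measured only in aggregate. An epidemic is reported through daily counts, and a patch of membrane through the total current of its ion channels. Algorithms for estimating the hidden composition of such a population have been developed with optimal transport methods [5, 14]. Kim, Taghvaei, Chen and Mehta [9] derived a collective filter for $M$ agents, together with a feedback particle filter that implements it. In discrete time their filter reads the histogram of the outputs. In continuous time it reads only their mean and two quadratic variations.

This raises a question that precedes the choice of an algorithm: for which population sizes do these data determine the empirical distribution?

For one agent the answer is known. Van Handel [15] defined stochastic observability and gave a linear-algebraic test for finite chains, and Kim and Mehta [8] expressed it as controllability of a dual system. Related realization results appear in [3, 4]. The test applies to $M$ agents, but it then takes place in dimension $\binom{M+d-1}{d-1}$, where $d$ is the number of states, and it must be repeated for each $M$. Work on ensemble observability [17] concerns a continuum of deterministic systems, and work on pooled measurements [13] concerns unknown parameters. To my knowledge, the dependence of stochastic observability on $M$ has not been determined.

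The main result is that, for irreducible finite chains, this dependence stops at $M=2$. (In discrete time the transition matrix is also assumed aperiodic and invertible.) If two agents cannot produce an ambiguity, then no number of agents can. Otherwise, only a vanishing fraction of the directions is observable as $M$ grows. A rank condition on a Lie algebra of $d\times d$ matrices decides between the two cases.

Lie algebras entered filtering theory with Brockett and Clark [2]. The idea that a tensor square can test a Lie algebra is familiar in quantum control, where the groups are compact [16]. Here the groups need not even be reductive. When the Lie algebra acts irreducibly, the result follows from Perron–Frobenius theory and Kostant's theorem on quadrics. The general case needs a further argument, which uses positivity to restrict the composition factors and Hartogs' theorem to construct a quadric.

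Section 2 formulates the problem, and Section 3 states the two-agent test. Section 4 classifies unobservable models, and Section 5 works out examples. Proofs are given in the Appendix.

## 2. Problem formulation

### 2.1. Dynamic model

1. There are $M$ agents with states $X_t^j\in\mathcal X=\{1,\dots,d\}$, $d\ge2$. The law of their initial states is arbitrary. Given these states, the agents and their outputs are independent and follow the same model. The *configuration* is $n_t(x)=\#\{j:X_t^j=x\}$, so the empirical distribution is $n_t/M$.

2. In discrete time, an agent has transition matrix $P$ and emits $z$, in a finite set $\mathcal Y$, with probability $o(z\mid x)$. The data are the histograms $q_0,q_1,\dots$ of the $M$ outputs.

3. In continuous time, an agent has rate matrix $A$ and scalar output
$$dZ_t^j=h(X_t^j)\,dt+\sigma_w\,dW_t^j ,$$
with independent Wiener processes $W^j$. The two quadratic variation rates used in [9] are then the constants $\sigma_w^2/M$ and $\sigma_w^2(1-1/M)$. The data therefore reduce to the mean process $\hat Z=\frac1M\sum_jZ^j$.

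Functions on $\mathcal X$ are column vectors, $\mathbf 1$ is the constant function, and $H=\operatorname{diag}(h)$. For an irreducible chain, $\bar\mu$ is the invariant probability.

### 2.2. Standard observability problem

A single agent is observable if the law of its output determines the law of its initial state. In continuous time this holds exactly when $\mathbb R^d$ is the smallest subspace that contains $\mathbf 1$ and is invariant under $A$ and $H$ [8, 15].

### 2.3. Collective observability problem

Call the model *$M$-observable* if the law of the data determines the law of $n_0$. Let $\mathcal N_M$ consist of the multiples of differences of two laws of $n_0$ that give the same law of the data. Its annihilator $\mathcal O_M$ is the space of observable functions of the configuration. These are the notions of [15], applied to the population. They concern laws, and do not assert recovery of $n_0$ from one record.

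Identify a signed measure $\xi$ on configurations with the homogeneous polynomial, or *form*, of degree $M$
$$F_\xi(f)=\sum_n\xi(n)\prod_x f(x)^{n(x)}.$$
For a positive function $u$ on $\mathcal Y$, put $D(u)=\operatorname{diag}\big(\sum_zo(z\mid x)u(z)\big)$. In discrete and continuous time respectively, consider the vectors
$$\phi=D(u_0)PD(u_1)\cdots PD(u_k)\mathbf 1,\qquad \phi=e^{t_1(A+u_1H)}\cdots e^{t_k(A+u_kH)}\mathbf 1 ,\tag{1}$$
where, in the second formula, $t_i\ge0$ and $u_i\in\mathbb R$. Let $\mathcal C\subset\mathbb C^d$ be the Zariski closure of the set of all multiples of these vectors. It does not depend on $M$.

**Lemma 2.1.** *A signed measure $\xi$ belongs to $\mathcal N_M$ if and only if $F_\xi$ vanishes on $\mathcal C$. Hence the model is $M$-observable if and only if no nonzero form of degree $M$ vanishes on $\mathcal C$. In particular, $M$-observability implies $M'$-observability for $M'<M$.*

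The proof is in Appendix A.2.

## 3. The two-agent test

By Lemma 2.1, the first population size at which observability fails is the lowest degree of an equation of $\mathcal C$. Under the assumptions below, this degree is one or two whenever an equation exists. All Lie algebras are complex, and $\mathfrak g\mathbf 1=\{B\mathbf 1:B\in\mathfrak g\}$.

### 3.1. Discrete time case

Put two states in the same class if they have the same emission law. Let $\mathfrak g$ be the Lie algebra generated by the matrices $P^kEP^{-k}$, where $k\ge0$ and $E$ is the diagonal indicator matrix of a class.

**Proposition 1.** *Suppose $P$ is irreducible, aperiodic and invertible. The following are equivalent:*

*(i) the model is 2-observable;*

*(ii) the model is $M$-observable for every $M$;*

*(iii) $\mathfrak g\mathbf 1=\mathbb C^d$.*

*Moreover, for large $M$, $\dim\mathcal O_M$ is a polynomial in $M$ of degree $r-1$, where $r=\dim\mathfrak g\mathbf 1$.*

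Singular transition matrices are not treated here.

### 3.2. Continuous time case

Now let $\mathfrak g$ be the Lie algebra generated by $I$, $A$ and $H$.

**Proposition 2.** *Suppose $A$ is irreducible. Then all the conclusions of Proposition 1 hold.*

The two propositions are proved together in Appendix A.3.

**Remark 1.** The number of configurations is of order $M^{d-1}$. If the two-agent test fails, the observable fraction of the functions of the configuration is therefore of order $M^{r-d}$, which tends to zero.

**Remark 2.** Suppose $M\to\infty$ with independent initial states of law $\mu_0$. Then $\hat Z_t$ tends to $\int_0^t\mu_0(e^{sA}h)\,ds$, which determines $\mu_0$ if and only if $\mathbf 1,h,Ah,A^2h,\dots$ span $\mathbb C^d$. Since $A^kh=(\operatorname{ad}A)^k(H)\mathbf 1$, there are three nested tests.

| Population | Space that must equal $\mathbb C^d$ |
|---|---|
| $M=1$ | associative algebra generated by $I,A,H$, applied to $\mathbf 1$ |
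| $2\le M<\infty$ | Lie algebra generated by $I,A,H$, applied to $\mathbf 1$ |
| $M=\infty$ | span of $\mathbf 1,h,Ah,A^2h,\dots$ |

Section 5 shows that the three tests differ.

Irreducibility cannot be weakened to uniqueness of the invariant measure. The next result is proved in Appendix A.4.

**Proposition 3.** *Let $k\ge2$, take the states $0,\dots,k$, and let $h(x)=x$. From $x<k$ the agent jumps to each lower state at rate $1$. From $k$ it jumps to each of $1,\dots,k-1$ at rate $k/(k-1)$. This model is $M$-observable if and only if $M<k$.*

## 4. Classification of unobservable models

In this section time is continuous and $A$ is irreducible.

### 4.1. Minimal case

Call the model *minimal* if both the agent and its time reversal are 1-observable. This holds when $h$ is injective, and for every reversible 1-observable agent. Write $V(\lambda)$ for the irreducible module with highest weight $\lambda$, and $\rho$ for half the sum of the positive roots.

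**Proposition 4.** *For a minimal model, $\mathfrak g=\mathbb CI\oplus\mathfrak s$ with $\mathfrak s$ semisimple, and $\mathbb C^d$ is an irreducible $\mathfrak s$-module $V(\lambda)$. Moreover:*

*(a) For every $M$,*
$$\dim\mathcal O_M=\dim V(M\lambda)=\prod_{\alpha>0}\Big(1+M\frac{\langle\lambda,\alpha\rangle}{\langle\rho,\alpha\rangle}\Big).\tag{2}$$

*(b) The model is 2-observable if and only if $\mathfrak s$ is $\mathfrak{sl}_d$ or $\mathfrak{sp}_d$.*

*(c) For $M\ge2$, the space $\mathcal N_M$ is spanned by the measures obtained by adding $M-2$ agents, at fixed states, to an element of $\mathcal N_2$.*

*(d) If the agents start independently from $\bar\mu$, the conditional law of $n_t$ given the data up to time $t$ stays in a fixed linear subspace of dimension (2).*

*Conversely, every faithful irreducible finite-dimensional representation of a nonzero semisimple Lie algebra arises from a minimal model.*

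The proof is in Appendix A.5. By (c), every ambiguity in a large population is built from ambiguities between pairs. By (d), failure of the test gives an exact reduction of the optimal filter.

### 4.2. Birth–death case

Let $b_x>0$ be the rate from $x$ to $x+1$, and $c_x>0$ the rate from $x$ to $x-1$, with $b_d=c_1=0$. Put $\gamma_x=b_x+c_x$, $w_x=b_xc_{x+1}$ and $x'=d+1-x$.

**Proposition 5.** *Suppose $d\ge3$ and $h$ is strictly increasing. The model is $M$-observable for every $M$ unless one of the following holds:*

*(i) $h$ is affine and the chain is an Ehrenfest chain, that is, $b_x=b(d-x)$ and $c_x=c(x-1)$ for constants $b,c>0$;*

*(ii) $d$ is odd, $w_x=w_{d-x}$ for $1\le x<d$, and both $h(x)+h(x')$ and $\gamma_x+\gamma_{x'}$ are independent of $x$.*

*In these two cases it is $M$-observable only for $M=1$.*

The proof is in Appendix A.6.

## 5. Examples

**Random walk on a path.** Each agent jumps at rate one to a uniformly chosen neighbor in $\{1,\dots,d\}$, and $h(x)=x$. The data are a noisy record of the center of mass. For $d\ge3$ we have $\gamma\equiv1$ and $w=(\frac12,\frac14,\dots,\frac14,\frac12)$. Case (i) of Proposition 5 occurs only for $d=3$, and case (ii) occurs for every odd $d$. For $d=2$ the mean determines the configuration. Hence, for every $M\ge2$, *the walkers are $M$-observable if and only if $d$ is even.*

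For $d=5$ the ambiguity can be checked by hand. Start two agents at $\{2,4\}$, or else at $\{1,5\}$ or $\{3,3\}$ with equal probability. In both experiments the sum of the positions is $6$ until an exponential time of rate $2$. The pair then lands uniformly on $\{1,4\},\{2,3\},\{2,5\},\{3,4\}$. The data have the same law, although the initial laws have disjoint supports.

This family separates the tests of Remark 2. One agent is always observable, because $h$ is injective. For even $d\ge4$ every finite population is observable, but the test for $M=\infty$ fails. Indeed, each $A^kh$ is a constant plus a function that is odd under $x\mapsto x'$, and such functions span a space of dimension $1+d/2<d$.

**Interleaved chains.** In discrete time, let the state be $(i,j)\in\{0,1\}^2$ and the output be $i$. The next state is $(j,i^+)$, where $i^+$ is drawn from row $i$ of a positive invertible stochastic matrix. Proposition 1 applies, and one agent is observable from its first two outputs. Two agents are not, since $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$ give the same law of the histograms.

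## Appendix A. Proofs of the propositions

### A.1. Quoted results

Besides highest weight theory and Hartogs' extension theorem, the following facts are used. Groups are complex linear algebraic groups unless stated otherwise.

**(R1)** [1, 11] A connected group $G$ is a semidirect product $NL$, where $N$ is its unipotent radical and $L$ is connected and reductive. One may choose $L$ to contain a given semisimple element. The group $N$ acts trivially on irreducible $G$-modules. A group generated by closed connected subgroups is closed and connected, and its Lie algebra is generated by theirs.

**(R2)** (Kostant; see [12].) In an irreducible module of a connected reductive group, the highest weight lines form the unique closed orbit in projective space. The ideal of this orbit is generated by quadratic forms.

**(R3)** [10] A connected reductive subgroup of $GL_m$, $m\ge2$, is transitive on lines if and only if its derived Lie algebra is $\mathfrak{sl}_m$ or, for even $m$, $\mathfrak{sp}_m$.

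**(R4)** [6] Every finite-dimensional irreducible module of a semisimple Lie algebra has a basis of weight vectors in which the Chevalley generators $e_i,f_i$ have nonnegative matrices.

**(R5)** [7, Theorem 11.6] Suppose a semisimple subalgebra of $\mathfrak{sl}_d$ contains a nilpotent matrix with a single Jordan block. Then it is $\mathfrak{sl}_2$, $\mathfrak{sl}_d$, $\mathfrak{sp}_d$ with $d$ even, $\mathfrak{so}_d$ with $d$ odd, or $\mathfrak g_2\subset\mathfrak{so}_7$ with $d=7$.

### A.2. Proof of Lemma 2.1

Let $\xi$ be the law of $n_0$. In discrete time, conditional independence gives
$$\mathsf E\prod_{t=0}^k\prod_z u_t(z)^{Mq_t(z)}=F_\xi(\phi).$$
In continuous time, let $u$ be the step function with values $u_i$ on consecutive intervals of lengths $t_i$. The Feynman–Kac formula gives
$$\mathsf E\exp\Big(M\int u\,d\hat Z\Big)=\exp\Big(\frac{M\sigma_w^2}2\int u^2dt\Big)F_\xi(\phi).$$
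In each case the left sides determine the law of the data. Two initial laws are therefore indistinguishable exactly when their polynomials agree on $\mathcal C$.

If $F_\xi$ vanishes on $\mathcal C$, then $F_\xi(\mathbf 1)=0$, so $\xi$ is a multiple of a difference of two probabilities. Complex forms reduce to real ones because the vectors (1) are real. The last assertion follows on multiplying a vanishing form by a power of a coordinate. ∎

### A.3. Proof of Propositions 1 and 2

Write $V=\mathbb C^d$. If $h$ is constant, or if there is only one emission class, then $\mathcal C=\mathfrak g\mathbf 1=\mathbb C\mathbf 1$ and the claims are clear. We exclude these cases.

#### Step 1. The set $\mathcal C$ is an orbit closure

We construct a connected group $G$, containing the scalars, such that
$$\mathcal C=\overline{G\mathbf 1},\qquad\dim\mathcal C=\dim\mathfrak g\mathbf 1.\tag{3}$$
If $g$ is invertible and $g\mathcal C\subset\mathcal C$, the decreasing sequence of closed sets $g^k\mathcal C$ stabilizes, so $g\mathcal C=\mathcal C$. Such matrices $g$ form a closed group, the stabilizer of $\mathcal C$.

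*Continuous time.* Let $G$ be the Zariski closure of the connected Lie group with Lie algebra $\mathfrak g$. The stabilizer of $\mathcal C$ contains the scalars and every $e^{t(A+uH)}$, so it contains $G$. The vectors (1) lie in $G\mathbf 1$. This proves the first part of (3), which does not use irreducibility.

The normalizer of $\mathfrak g$ is closed, so it contains $G$. Hence, for $B\in\operatorname{Lie}G$,
$$AB\mathbf 1=[A,B]\mathbf 1\in\mathfrak g\mathbf 1.$$
In particular $\mathfrak g\mathbf 1$ is $A$-invariant. It contains $\mathbf 1$, and zero is an algebraically simple eigenvalue of $A$, so $A$ is invertible on $V/\mathfrak g\mathbf 1$. Thus $B\mathbf 1\in\mathfrak g\mathbf 1$, which proves the second part.

*Discrete time.* Let $T$ be the torus of invertible diagonal matrices that are constant on classes. The entries of $D(u)$ on different classes are non-proportional linear forms in $u$. By unique factorization, no nontrivial character of $T$ equals one on every $D(u)$. These matrices therefore generate a Zariski dense subgroup of $T$.

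The stabilizer of $\mathcal C$ contains $P$ and every $D(u)P$, so it contains $T$. Let $G$ be the identity component of the closed group generated by $P$ and $T$. Let $G_1\subset G$ be generated by the tori $P^kTP^{-k}$, $k\ge0$. Its Lie algebra is $\mathfrak g$, by (R1). Since
$$\phi=D(u_0)\big(PD(u_1)P^{-1}\big)\cdots\big(P^kD(u_k)P^{-k}\big)\mathbf 1,$$
we have $\mathcal C=\overline{G_1\mathbf 1}=\overline{G\mathbf 1}$. This proves (3).

By Lemma 2.1 and (3), statements (ii) and (iii) are both equivalent to $\mathcal C=V$. Also, $\dim\mathcal O_M$ is the Hilbert function of the $r$-dimensional cone $\mathcal C$, which gives the last assertion. It remains to prove:

$(\ast)$ *If no nonzero quadratic form vanishes on $G\mathbf 1$, then $G\mathbf 1$ is dense in $V$.*

Assume this hypothesis from now on. The group $G$ contains $e^A$, or a positive power of $P$. Let $a\in G$ be the semisimple part of that matrix. By Perron–Frobenius theory,
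$$a^kf\to\bar\mu(f)\mathbf 1\qquad(f\in V).\tag{4}$$
In discrete time, let $H$ denote the indicator matrix of one class. In both cases $H\in\operatorname{Lie}G$ is real, diagonal and not scalar.

#### Step 2. The irreducible quotient

No nonzero linear form vanishes on $G\mathbf 1$, so this orbit spans $V$. By (4), every proper $G$-invariant subspace lies in $\ker\bar\mu$. Let $U\subset\ker\bar\mu$ be the sum of these subspaces. Then $V/U$ is irreducible.

The indicator of a level set of $H$ has positive $\bar\mu$-mass, so it is not in $U$. Hence $H$ has the same set of eigenvalues on $V/U$ as on $V$. In particular, $m=\dim V/U\ge2$.

Write $G=NL$ with $a\in L$. The scalars are central and semisimple, so they lie in $L$. Choose an $L$-invariant complement $V_0$ of $U$, and write $v_0$ for the $V_0$-component of $v$. By (4), $\mathbf 1\in V_0$. We identify $V_0$ with $V/U$ when elements of $\operatorname{Lie}G$ act on it.

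The closed $L$-orbit in $\mathbb PV_0$ spans $V_0$, so it contains a line outside $\ker\bar\mu$. By (4), it contains $\mathbb C\mathbf 1$. If a quadratic form $Q$ vanishes on this orbit, then $v\mapsto Q(v_0)$ vanishes on $G\mathbf 1$, so $Q=0$. By (R2), the orbit is all of $\mathbb PV_0$. Thus $L$ is transitive on $V_0\setminus\{0\}$.

By (R3), $\operatorname{Lie}L=\mathfrak s\oplus\mathfrak l'$ is a sum of ideals, where $\mathfrak l'$ acts on $V_0$ by scalars and
$$\mathfrak s=\mathfrak{sl}(V_0),\qquad\text{or}\qquad\mathfrak s=\mathfrak{sp}(V_0)\ \text{ with }m\ge4 .$$
In the second case, let $J$ be the symplectic form.

#### Step 3. The composition factors

Let $S$ be an irreducible subquotient of the $G$-module $V$. Then $S=S_1\otimes W$, with $S_1$ irreducible under $\mathfrak s$ and $W$ irreducible under $\mathfrak l'$. Each $B\in\operatorname{Lie}G$ acts on $S$ as $B_{\mathfrak s}\otimes I+I\otimes B'$, where $B_{\mathfrak s}$ is the traceless part of its action on $V_0$.

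**Claim.** *If $\mathfrak s=\mathfrak{sl}(V_0)$, then $S_1=\Lambda^kV_0$ with $0\le k<m$. If $\mathfrak s=\mathfrak{sp}(V_0)$, then $S_1$ is trivial or equals $V_0$.*

Let $\eta_1\ge\dots\ge\eta_m$ be the eigenvalues of $H_{\mathfrak s}$ on $V_0$, and put $\Delta=\eta_1-\eta_m>0$. By Step 2, any two eigenvalues of $H$ on $V$ differ by at most $\Delta$. The same is therefore true of $H_{\mathfrak s}$ on $S_1$.

Choose a Cartan subalgebra and positive roots for which $H_{\mathfrak s}$ is dominant. Let $\sum_kp_k\omega_k$ be the highest weight of $S_1$, written in fundamental weights. The extreme eigenvalues of $H_{\mathfrak s}$ on $S_1$ differ by $\sum_kp_k\delta_k$, where
$$\delta_k=\sum_{i\le k}(\eta_i-\eta_{m+1-i})\ge\Delta .$$
Hence $S_1$ is trivial, or $S_1=V(\omega_k)$ with $\delta_k=\Delta$. This proves the claim except when $\mathfrak s=\mathfrak{sp}(V_0)$ and $2\le k\le m/2$.

In that case, $\delta_k=\Delta$ forces $\eta_2=\dots=\eta_{m-1}=0$. So $H$ has exactly three eigenvalues, equally spaced. This is impossible in discrete time, where $H$ has two.

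In continuous time, write $V_0=\mathbb Cv_+\oplus V_{\rm mid}\oplus\mathbb Cv_-$ for the three eigenspaces, and
$$A=\sum_{j=-2}^2A_j,\qquad[H,A_j]=\tfrac{j\Delta}{2}A_j .$$
Each $A_j$ is a polynomial in $\operatorname{ad}H$ applied to $A$, so it lies in $\mathfrak g$. The matrices $A_{\pm1}$ are nilpotent and have nonnegative entries.

Suppose $B=A_1$ acts nontrivially on $V_0$. Being nilpotent, it acts there as $B_{\mathfrak s}$. We have $Bv_+=0$, $Bv_-=y\in V_{\rm mid}$, and $Bw=\theta(w)v_+$ for $w\in V_{\rm mid}$. Invariance of $J$ gives
$$\theta(w)J(v_+,v_-)=-J(w,y).$$
Hence $y\ne0$ and $\theta(y)=0$, so $B^2=0$ on $V_0$. It follows that $B^2\mathbf 1\in U$ and $\bar\mu(B^2\mathbf 1)=0$. Since $B^2$ has nonnegative entries and $\bar\mu>0$, we get $B^2=0$ on all of $V$.

On the other hand, choose $y'\in V_{\rm mid}$ with $\theta(y')=1$. Choose independent, pairwise $J$-orthogonal vectors $w_3,\dots,w_k\in V_{\rm mid}$ that are $J$-orthogonal to $y$ and $y'$. This is possible because $k-2\le(m-4)/2$. The wedge product of a basis of a $k$-dimensional isotropic subspace lies in $V(\omega_k)\subset\Lambda^kV_0$, and
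$$B_{\mathfrak s}^2(v_-\wedge y'\wedge w_3\wedge\dots\wedge w_k)=2\,y\wedge v_+\wedge w_3\wedge\dots\wedge w_k\ne0 .$$
Since $B_{\mathfrak s}$ is nilpotent on $S_1$, the operators $I,B_{\mathfrak s},B_{\mathfrak s}^2$ are linearly independent there. Thus $(B_{\mathfrak s}\otimes I+I\otimes B')^2\neq0$ on $S$, a contradiction.

So $A_1$ vanishes on $V_0$, and by symmetry so does $A_{-1}$. Then $V_{\rm mid}$ is invariant under $A$ and $H$, and hence under $G$. This contradicts the irreducibility of $V/U$ and proves the claim.

#### Step 4. A bilinear map

Define a nonzero bilinear map $\beta$ on $V_0\times S$ as follows. If $\mathfrak s=\mathfrak{sp}(V_0)$ and $S_1=V_0$, put $\beta(v,s\otimes w)=J(v,s)w$. Otherwise $S_1=\Lambda^kV_0$ with $0\le k<m$, and we put $\beta(v,s\otimes w)=(v\wedge s)\otimes w$. In either case the kernel of $\beta$ in $V_0\otimes S$ is $L$-invariant.

Let $\mathfrak p\subset\operatorname{Lie}L$ be the parabolic subalgebra that preserves $\mathbb C\mathbf 1$. We show that every proper $\mathfrak p$-invariant subspace $E\subset S$ satisfies
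$$\beta(\ell\mathbf 1,\ell E)=0\qquad(\ell\in L).\tag{5}$$

Let $K=\{s\in S:\beta(\mathbf 1,s)=0\}$. Up to a character, $S/K$ is $W$ or $\Lambda^k(V_0/\mathbb C\mathbf 1)\otimes W$, so it is irreducible under $\mathfrak p$. Fix a Borel subalgebra contained in $\mathfrak p$. By Lie's theorem, the annihilators of $E$ and of $K$ in $S^*$ each contain a line invariant under it. There is only one such line in $S^*$, so $E+K\ne S$. Hence $E\subset K$, and (5) follows from the invariance of $\ker\beta$.

#### Step 5. Construction of a quadratic form

Take a composition series $U=U_0\supset U_1\supset\dots\supset\{0\}$. We prove by induction that
$$N\mathbf 1+U_j=\mathbf 1+U .$$
The case $j=0$ holds because $N$ acts trivially on $V/U$. For the inductive step, replace $V$ by $V/U_{j+1}$ and put $S=U_j/U_{j+1}$. Quadratic forms pull back from the quotient, so the hypothesis of $(\ast)$ still holds.

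Let $E=\{s\in S:\mathbf 1+s\in N\mathbf 1\}$. As $N$ acts trivially on $S$, the map $g\mapsto g\mathbf 1-\mathbf 1$ is a homomorphism on the closed subgroup $\{g\in N:g\mathbf 1\in\mathbf 1+S\}$. Its image $E$ is a closed subgroup of $S$, hence a linear subspace. If $\ell\in L$, $\ell\mathbf 1=c\mathbf 1$ and $g\mathbf 1=\mathbf 1+s$, then
$$\ell g\ell^{-1}\mathbf 1=\mathbf 1+c^{-1}\ell s.$$
So $E$ is $\mathfrak p$-invariant. If $E=S$, then $N\mathbf 1=N\mathbf 1+S$ and the inductive step is complete.

Suppose $E\ne S$. Take $v,v'\in G\mathbf 1$ with $v'-v\in S$, and write $v=g\ell\mathbf 1$ with $g\in N$ and $\ell\in L$. Then $v_0=\ell\mathbf 1$, and
$$(g\ell)^{-1}v'=\mathbf 1+\ell^{-1}(v'-v)\in G\mathbf 1\cap(\mathbf 1+U)=N\mathbf 1 .$$
Therefore $v'-v\in\ell E$, and (5) gives $\beta(v_0,v'-v)=0$.

Fix a linear projection $\Pi:V\to S$. We have shown that, for $v\in G\mathbf 1$, the vector $\beta(v_0,\Pi v)$ depends only on the class $\bar v$ of $v$ in $V/S$. Call it $F(\bar v)$.

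By the induction hypothesis and Step 2, these classes fill the open set
$$\Omega=\{\bar v\in V/S:v_0\ne0\}.$$
The orbit map $G\to\Omega$ is a surjective submersion, so $F$ is holomorphic. It is homogeneous of degree two, since $G$ contains the scalars. The complement of $\Omega$ is a linear subspace of codimension $m\ge2$. By Hartogs' theorem $F$ extends to an entire function, which by homogeneity is a quadratic polynomial.

The quadratic map
$$v\mapsto\beta(v_0,\Pi v)-F(\bar v)$$
vanishes on $G\mathbf 1$. It is not identically zero, because adding $s\in S$ to $v$ changes it by $\beta(v_0,s)$. One of its components contradicts the hypothesis of $(\ast)$. Hence $E=S$.

The induction gives $N\mathbf 1=\mathbf 1+U$. Together with Step 2, this yields $G\mathbf 1=V\setminus U$, which is dense. ∎

### A.4. Proof of Proposition 3

Work in the ring $\mathbb C[s]/(s^{k+1})$, and put $\partial=s\,\frac{d}{ds}$. Let
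$$\psi=\exp\Big(\sum_{j=1}^{k-1}\frac{s^j}j\Big)=1+s+\dots+s^{k-1}+\Big(1-\frac1k\Big)s^k .$$
Identify $f$ with $\sum_x\psi_xf(x)s^x$, where $\psi_x$ are the coefficients of $\psi$. Then $\mathbf 1$ becomes $\psi$, $H$ becomes $\partial$, and $A$ becomes $s+\dots+s^{k-1}-\partial$.

Since $[\partial,s^j]=js^j$, the algebra $\mathfrak g$ is spanned by $I,\partial,s,\dots,s^{k-1}$. The orbit of $\psi$ under the corresponding Lie group consists of the elements $c\exp(a_1s+\dots+a_{k-1}s^{k-1})$ with $c\ne0$. These are the $p=\sum_xp_xs^x$ with $p_0\ne0$ for which the coefficient of $s^k$ in $\log(p/p_0)$ is zero.

Multiplying that coefficient by $p_0^k$ gives a form of degree $k$. It is linear in $p_k$ with coefficient $p_0^{k-1}$, and it contains the monomial $p_1^k$, so it is irreducible. By the first part of (3), it generates the ideal of $\mathcal C$. Lemma 2.1 now gives the result. ∎

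### A.5. Proof of Proposition 4

By 1-observability and (4), every proper invariant subspace of $V$ lies in $\ker\bar\mu$. Its annihilator contains $\bar\mu$ and is invariant under $A^\top$ and $H$. The time reversal has generator $\operatorname{diag}(\bar\mu)^{-1}A^\top\operatorname{diag}(\bar\mu)$ and is 1-observable, so this annihilator is the whole dual space. Thus $\mathfrak g$ acts irreducibly. Conversely, irreducibility of the action implies minimality.

It follows that $\mathfrak g=\mathbb CI\oplus\mathfrak s$ with $\mathfrak s$ semisimple, and that $\operatorname{Lie}G=\mathfrak g$. As in Step 2, (4) places $\mathbb C\mathbf 1$ in the closed orbit. So $\mathcal C$ is the cone of highest weight vectors.

By Lemma 2.1, the complexification of $\mathcal O_M$ is the span of the $f^{\otimes M}$ with $f\in\mathcal C$. This span is $V(M\lambda)$, and Weyl's dimension formula gives (a). Part (b) follows from Proposition 2 and (R3). Part (c) follows from (R2), because multiplying $F_\xi$ by $f(x)$ adds an agent at $x$.

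For (d), the unnormalized conditional law of $(X_t^1,\dots,X_t^M)$ solves the linear Zakai equation started at $\bar\mu^{\otimes M}$. Its coefficients are $\sum_jA^\top_{(j)}$ and $\sigma_w^{-2}\sum_jH_{(j)}$, where the subscript indicates the tensor factor. The solution stays in the submodule generated by $\bar\mu^{\otimes M}$. The transpose of (4) shows that $\bar\mu$ is a highest weight vector of $V^*$. That submodule is therefore dual to $V(M\lambda)$. It consists of symmetric measures, which correspond to measures on configurations.

For the converse, take the basis in (R4) as the state space and put $B=\sum_i(e_i+f_i)$. A coordinate subspace invariant under $B$ is invariant under every $e_i$ and $f_i$, by nonnegativity. So $B$ is an irreducible nonnegative matrix. Let $\psi>0$ and $\kappa$ be its Perron vector and eigenvalue, and set
$$A=\operatorname{diag}(\psi)^{-1}B\operatorname{diag}(\psi)-\kappa I .$$
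This is an irreducible rate matrix. Choose $H$ in the Cartan subalgebra so that the simple roots take distinct positive values on it. Then $H$ is real and diagonal, and the $e_i,f_i$ are the eigencomponents of $B$ under $\operatorname{ad}H$. Hence $\mathfrak g$ is conjugate to $\mathbb CI\oplus\mathfrak s$, acting in the given representation. ∎

### A.6. Proof of Proposition 5

The model is minimal because $h$ is injective. Write $A=A_++A_--\operatorname{diag}(\gamma)$, with $A_+$ above and $A_-$ below the diagonal. Since $h$ is strictly increasing, the three terms collect the eigencomponents of $A$ under $\operatorname{ad}H$ with negative, positive and zero eigenvalues. Hence $\mathfrak s$ is generated by $A_\pm$ and the traceless parts $H^\circ$ and $\Gamma^\circ$ of $H$ and $\operatorname{diag}(\gamma)$.

The matrix $A_+$ is nilpotent with one Jordan block. By (R5) and Proposition 4(b), 2-observability fails exactly in two cases: $\dim\mathfrak s=3$, or $d$ is odd and $\mathfrak s$ preserves a nondegenerate bilinear form. We show that these are (i) and (ii).

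*First case.* If $\dim\mathfrak s=3$, then $A_+,A_-,H^\circ$ is a basis. The bracket $[H,A_+]$ must be a multiple of $A_+$, so $h$ is affine. The diagonal matrices $\Gamma^\circ$ and $[A_+,A_-]=\operatorname{diag}(w_x-w_{x-1})$, with $w_0=w_d=0$, must be multiples of $H^\circ$. Thus $\gamma$ is affine and $w_x=\kappa x(d-x)$ for some $\kappa>0$.

Choose $b,c>0$ with $bc=\kappa$ and with $c-b$ equal to the slope of $\gamma$. The Ehrenfest generator $A'$ with these constants has the same products $w_x$ as $A$, and the same diagonal up to a constant. So $A$ differs by a scalar from $\operatorname{diag}(\psi)^{-1}A'\operatorname{diag}(\psi)$ for some $\psi>0$. Then $\psi$ is a positive eigenvector of $A'$. It must be constant, and $A=A'$. Conversely, under (i) the span of $A_+,A_-,H^\circ$ contains $\Gamma^\circ$ and is closed under brackets.

*Second case.* A nondegenerate form invariant under $H^\circ$ pairs opposite eigenvalues. Since $h$ is strictly increasing, such a form exists exactly when $h(x)+h(x')$ is constant. These forms are
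$$Q(f,g)=\sum_xQ_xf(x)g(x'),\qquad Q_x\ne0 .$$
Invariance under $\Gamma^\circ$ says that $\gamma_x+\gamma_{x'}$ is constant. Invariance under $A_+$ and $A_-$ says that, for $1\le x<d$,
$$Q_xb_x+Q_{x+1}b_{d-x}=0,\qquad Q_{x+1}c_{x+1}+Q_xc_{d+1-x}=0 .$$
These equations have a nonzero solution exactly when $w_x=w_{d-x}$ for all $x$. This is (ii).

Proposition 2 and Lemma 2.1 extend the conclusion from two agents to every $M\ge2$. ∎
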